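\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\def\A{\mathcal{A}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}

\title{Which Spectral Risk Limits Never Increase Risk Taking?\\
A Sharp Criterion in the Black--Scholes Market with Nontraded Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor trades a Black--Scholes stock with Sharpe ratio $\theta$ at zero interest, carries an unhedgeable Brownian endowment of volatility $\beta>0$, and faces a limit on a spectral risk measure of wealth at time $T$. We determine which limits can push her risky position above its unconstrained level. Consider all regular utilities whose absolute risk aversion is bounded away from zero and is at most $\bar A$. No strictly feasible limit raises the position of any such investor if and only if the spectrum $\psi$ makes $e^{\kappa z}\psi(\Phi(z))$ nonincreasing, where $\Phi$ is the normal distribution function and $\kappa^2=T(\theta^2+\beta^2\bar A^2)$. The proof rests on a sharp Gaussian isoperimetric inequality for optimal wealth in this incomplete market. Conditional Value-at-Risk (CVaR) fails the criterion at every confidence level. When position bounds are slack, a binding and strictly feasible CVaR limit creates exactly one wealth boundary at each date: the investor takes less risk above it and more risk below it. For a linear--quadratic investor the policy is U-shaped, and extreme losses become more likely than without the limit. We also identify the smallest spectral risk measure that dominates CVaR and meets the criterion.
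\end{abstract}

\noindent\textbf{Keywords:} Conditional Value-at-Risk; Spectral risk measures; Incomplete markets; Risk-taking incentives; Gaussian isoperimetry

\vspace{0.5em}
\noindent\textbf{JEL Classification:} G11; G28; C61

\section{Introduction}

A risk limit is added to the portfolio problem of Merton \cite{merton} in the hope that the investor will take less risk. With dynamic trading, the opposite can happen. Basak and Shapiro \cite{bs} showed that a terminal Value-at-Risk limit can lead to larger positions and to larger losses in the worst states. They asked how a limit should be designed to avoid this, and proposed weighting losses by state prices.

Conditional Value-at-Risk (CVaR) \cite{ru} and the wider class of spectral risk measures \cite{acerbi} account for the size of tail losses. Their effect on dynamic portfolios is well understood in complete markets, where the investor in effect chooses a terminal payoff \cite{hjz,gao}. The work closest to ours is that of Wei \cite{wei18,wei21}. He classifies weighted Value-at-Risk constraints by their effect on the optimal payoff in a complete market, and shows that CVaR also enlarges the worst losses. These arguments depend on optimal wealth being a monotone function of a known state-price density \cite{dybvig}. Nontraded risk removes that description.

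Hu, Pesenti, and Shi \cite{hps} study CVaR limits without assuming completeness. They prove existence, strong duality, and convergence of a dual algorithm. Their conclusions about behavior are numerical. In a Black--Scholes market with an independent Brownian endowment, they find that the investor cuts her position after losses and largely keeps it after gains, that the lower tail of wealth is compressed, and that nontraded risk strengthens the adjustment. This leaves open whether CVaR really reduces risk taking in bad states of an incomplete market and, if it does not, which limits do.

In this paper we answer both questions in that market. Throughout, the coefficients are constant, the interest rate is zero, and the nontraded volatility $\beta$ is positive. The investor has either the linear--quadratic objective used in \cite{hps} or a utility whose absolute risk aversion lies between two positive constants and has bounded derivatives.

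\paragraph{Contributions.}
There are three main results.

First, we characterize the spectral limits that never raise the position of any expected-utility investor in our class with risk aversion at most $\bar A$ (Theorem~\ref{thm:main}). The spectrum must decline everywhere at least as fast, in relative terms, as that of the Wang transform \cite{wang} with parameter
\[
\kappa=\sqrt{T(\theta^2+\beta^2\bar A^2)}.
\]
No spectrum therefore works for all levels of risk aversion. For given $\bar A$, there is a smallest spectral measure that dominates CVaR and works. It is an exponentially tilted CVaR. For the linear--quadratic investor, we prove that the same condition is necessary and that it is sufficient with a larger explicit constant.

Second, we prove a Gaussian isoperimetric inequality for optimal wealth (Theorem~\ref{thm:iso}). After the optimal wealth of an expected-utility investor is rescaled to have unit volatility, its drift is nonincreasing. The derivative of the drift is exactly minus a square, whatever the utility. This bounds the spread of the wealth distribution by the investor's current positions, with equality for exponential utility. The inequality supplies the link between holdings and quantiles that the state-price density provides in a complete market.

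Third, we describe the optimal strategy under a binding, strictly feasible CVaR limit when the position bound is slack (Theorem~\ref{thm:cvar}). At each date it crosses the unconstrained strategy exactly once, and it is the riskier of the two at low wealth. The crossing point converges to the Value-at-Risk level of wealth. The investor thus finishes with an enlarged position in precisely the scenarios that CVaR averages. In the linear--quadratic case the policy is U-shaped and the far lower tail of wealth is heavier than without the limit. The de-risking observed in \cite{hps} holds above the boundary and is reversed below it.

Several ideas come from other work. Our equation for risk aversion extends Black's complete-market equation for risk tolerance, which is used for comparative statics in \cite{xia,kz}. Counting sign changes of parabolic equations goes back to Sturm; see \cite{angenent}. That a curvature bound implies Gaussian isoperimetry is due to Bakry and Ledoux \cite{bl}. What is new, to our knowledge, is that portfolio optimization produces the curvature bound. Other approaches to related problems include dynamic programming for CVaR \cite{my}, cost-efficiency in incomplete markets \cite{bernard}, and limits that are re-evaluated continuously \cite{chi}.

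Section~\ref{sec:model} sets up the problem. Section~\ref{sec:structure} derives the equation for risk aversion and the isoperimetric inequality. Section~\ref{sec:spectral} proves the characterization, and Section~\ref{sec:cvar} treats CVaR. Section~\ref{sec:numbers} evaluates the constants in the calibration of \cite{hps}, and Section~\ref{sec:conclusion} closes with open questions.

\section{Market Model and Risk-Constrained Portfolio Problem}\label{sec:model}

This section introduces the market, the objectives, and the risk limits, and collects the facts about existence and multipliers that we need.

Let $B$ and $B^\perp$ be independent Brownian motions for a filtration satisfying the usual conditions. The interest rate is zero and the stock follows $dS_t=S_t(\mu\,dt+\sigma\,dB_t)$ with $\mu,\sigma>0$. Put $\theta=\mu/\sigma$. If $\varphi_t$ dollars are held in the stock, we call $a_t=\sigma\varphi_t$ the \emph{exposure}. Wealth evolves as
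\begin{equation}\label{eq:wealth}
dW^a_t=a_t(\theta\,dt+dB_t)+\beta\,dB^\perp_t,\qquad W^a_0=w_0,\qquad\beta>0.
\end{equation}
As in \cite{hps}, positions lie in a compact set: $\A$ consists of the progressively measurable processes with $|a_t|\le M$. For bounded progressively measurable $h$ we write $G_h=\int_0^Th_t(\theta\,dt+dB_t)$. The investor maximizes
\[
J(a)=\E\Big[U(W^a_T)-\frac\gamma2\int_0^Ta_t^2\,dt\Big],
\qquad\text{and we set}\quad A_U=\frac{\gamma-U''}{U'},\quad\underline A=\inf A_U.
\]

\begin{assumption}[Preferences]\label{ass:pref}
One of the following holds.
\begin{itemize}
\item[(EU)] $\gamma=0$, $U$ is smooth with $U'>0$, $\underline A>0$, and $A_U$ and each of its derivatives are bounded.
\item[(LQ)] $\gamma>0$ and $U(w)=w$, so that $A_U\equiv\gamma$.
\end{itemize}
In both cases $M>\theta/\underline A$.
\end{assumption}

This assumption is in force throughout. Case (EU) includes exponential (CARA) utility. Up to sign and an additive constant, case (LQ) is the objective in \cite[Section~5]{hps}. The condition on $M$ will ensure that the position bound is slack when there is no risk limit.

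A \emph{spectrum} is a nonincreasing, right-continuous, square-integrable function $\psi:(0,1)\to[0,\infty)$ with integral one. We set $\psi=0$ on $[1,\infty)$. The associated risk of a wealth $X\in L^2$ with distribution function $F_X$ is
\[
\rho_\psi(X)=-\int_0^1\psi(u)F_X^{-1}(u)\,du.
\]
The spectrum $(1-\alpha)^{-1}\mathbf 1_{\{u<1-\alpha\}}$ gives $\operatorname{CVaR}_\alpha(-X)$. The constrained problem is
\begin{equation}\label{eq:P}
\max_{a\in\A}J(a)\quad\text{subject to}\quad\rho_\psi(W^a_T)\le c.\tag{P}
\end{equation}
The limit $c$ is \emph{strictly feasible} if $\rho_\psi(W_T^{\bar a})<c$ for some $\bar a\in\A$.

The functional $\rho_\psi$ is convex and Lipschitz on $L^2$. If $F_X$ is continuous, put $\zeta_X=\psi(F_X(X))$. Then $\rho_\psi(X)=-\E[\zeta_XX]$, and the Hardy--Littlewood rearrangement inequality gives
\begin{equation}\label{eq:subgrad}
\rho_\psi(X')\ge\rho_\psi(X)-\E[\zeta_X(X'-X)],\qquad X'\in L^2.
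\end{equation}
Among random variables with continuous distribution functions,
\begin{equation}\label{eq:zeta}
X_n\to X\text{ in probability}\quad\Longrightarrow\quad\zeta_{X_n}\to\zeta_X\text{ in }L^2.
\end{equation}
Indeed, $F_{X_n}\to F_X$ uniformly, $\psi$ is continuous almost everywhere, and all the $\zeta_{X_n}$ have the same square-integrable law. The next lemma shows in particular that every $W_T^a$ has a continuous distribution function.

\begin{lemma}[Tails and small balls]\label{lem:tails}
Let $X$ be an It\^o process on $[t,T]$, $t<T$, with $X_t=w$, drift bounded by $L$, and variance rate in $[\beta^2,L]$. There are $C,\delta>0$, depending only on $\beta$, $L$, and $T-t$, such that for all $r>0$ and $y\in\R$,
\[
\P\Big(\sup_s|X_s-w|\ge L(T-t)+r\Big)\le2e^{-r^2/(2L(T-t))},
\qquad\P(|X_T-y|\le r)\le Cr^\delta.
\]
\end{lemma}

\begin{proof}
The first bound is the exponential martingale inequality. For the second, put $N=2L$, $\delta=\beta^2/N$, $\tau=T-s+r^2$, and $f(s,x)=\tau^{-\delta/2}e^{-(x-y)^2/(2N\tau)}$. The drift of $f(s,X_s)$, divided by $f$, is at most
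\[
\Big(\frac\delta{2\tau}-\frac{(x-y)^2}{2N\tau^2}\Big)
+\Big(\frac{(x-y)^2}{4N\tau^2}-\frac\delta{2\tau}\Big)
+\frac{L|x-y|}{N\tau}\le\frac{L^2}N.
\]
Hence $\E f(T,X_T)$ is bounded independently of $r$ and $y$. Finally, $f(T,x)\ge r^{-\delta}e^{-1/(2N)}$ when $|x-y|\le r$.
\end{proof}

For $\lambda\ge0$ define $\mathcal L_\lambda(a)=J(a)-\lambda\rho_\psi(W_T^a)$. The following proposition adapts \cite[Section~3]{hps} to spectral limits.

\begin{proposition}[Existence and multipliers]\label{prop:dual}
\leavevmode
\begin{enumerate}
\item $\mathcal L_\lambda$ has a unique maximizer $a^\lambda\in\A$, with wealth $W^\lambda$, and every maximizing sequence converges to it in $L^2(dt\otimes d\P)$. This remains true if $U$ is replaced by any concave function of at most exponential growth that is strictly concave when $\gamma=0$.
\item The map $\lambda\mapsto\rho_\psi(W_T^\lambda)$ is nonincreasing. If $\rho_\psi(W_T^{\bar a})<c$ for some $\bar a\in\A$, then \eqref{eq:P} has a unique solution $a^\star$. It equals $a^\lambda$ for a multiplier satisfying
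\[
\lambda\big(\rho_\psi(W_T^\lambda)-c\big)=0,\qquad
0\le\lambda\le\frac{J(a^0)-J(\bar a)}{c-\rho_\psi(W_T^{\bar a})}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tails}, the $W_T^a$ have uniformly Gaussian tails. Thus $\mathcal L_\lambda$ is bounded, concave, and norm continuous on the weakly compact convex set $\A$, and it attains its maximum.

Let $a^n$ be a maximizing sequence. The gain from concavity at the midpoint of $a^n$ and $a^\lambda$ tends to zero. If $\gamma>0$, this gives $a^n\to a^\lambda$. If $\gamma=0$, strict concavity and tightness give $G_{a^n-a^\lambda}\to0$ in probability. Under the equivalent measure that makes $B_t+\theta t$ a Brownian motion, these variables have uniformly Gaussian tails and so tend to zero in $L^2$. It\^o's isometry and boundedness then give $a^n\to a^\lambda$. This also proves uniqueness.

Monotonicity in (ii) follows by adding the optimality inequalities at two multipliers. Problem \eqref{eq:P} has a solution by weak compactness. By the multiplier theorem for convex programs under Slater's condition, there is a $\lambda\ge0$ such that every solution maximizes $\mathcal L_\lambda$ and satisfies complementary slackness. The bound on $\lambda$ follows from $\mathcal L_\lambda(\bar a)\le\mathcal L_\lambda(a^\lambda)\le J(a^0)-\lambda c$.
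\end{proof}

We write $W^\star$ for the wealth of $a^\star$. The unconstrained optimum is $a^0$.

\section{Risk Aversion and the Distribution of Optimal Wealth}\label{sec:structure}

A risk limit acts by changing the investor's marginal utility of terminal wealth. In this section we therefore study the unconstrained problem for a general marginal utility $Y$. Call $Y:\R\to(0,\infty)$ \emph{regular} if it is smooth and nonincreasing, and if
\[
A_Y=\frac{\gamma-Y'}Y
\]
has a positive infimum and is bounded together with each of its derivatives. The function $U'$ is regular.

\subsection{The Risk-Aversion Equation}

\begin{proposition}[Optimal feedback]\label{prop:pde}
Let $Y$ be regular. There is a smooth $p>0$ on $[0,T]\times\R$ with $p(T,\cdot)=Y$ for which the functions
\begin{equation}\label{eq:defs}
A=\frac{\gamma-p_w}p,\qquad a=\frac\theta A,\qquad\Sigma=\sqrt{a^2+\beta^2}
\end{equation}
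have the following properties. We have $\inf A_Y\le A\le\sup A_Y$. The functions $A$, $\gamma/p$, and $\log(p/Y)$ are bounded with bounded derivatives. Moreover,
\begin{align}
p_t+\theta a\,p_w+\tfrac12\Sigma^2p_{ww}&=0,\label{eq:p}\\
A_t+\tfrac12(\Sigma^2A_w)_w+\big(\gamma\Sigma^2/p-\beta^2A\big)A_w&=0.\label{eq:A}
\end{align}
The wealth $W$ generated by $a_t=a(t,W_t)$ satisfies $p(t,w)=\E[Y(W_T)\mid W_t=w]$ and
\begin{equation}\label{eq:foc}
\E[Y(W_T)G_h]=\gamma\,\E\int_0^Ta_th_t\,dt\qquad\text{for all bounded }h.
\end{equation}
If $a\le M$, this feedback maximizes $J$ over $\A$ when $U$ is replaced by a primitive of $Y$.
\end{proposition}

\begin{proof}
Put $\chi(A)=\theta^2/A-\beta^2A$, so that $\chi'(A)=-\Sigma^2$. Since $pA_w=-p_{ww}-Ap_w$, equation \eqref{eq:p} is equivalent to
\begin{equation}\label{eq:div}
p_t+\tfrac12\big(p\chi(A)\big)_w=0.
\end{equation}
Differentiating $Ap=\gamma-p_w$ in $t$ and using \eqref{eq:div} gives
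\[
2A_t=\chi(A)_{ww}+2(\gamma/p)\chi(A)_w-(A\chi(A))_w,
\]
which is \eqref{eq:A}.

To solve \eqref{eq:div}, write $p=Ye^{-v}$ and $g=\gamma/Y$. The function $g$ is bounded with bounded derivatives, because $0\le g\le A_Y$ and $g'=g(A_Y-g)$. The equation becomes
\[
v_t-\tfrac12\chi(A)_w+\tfrac12(A-ge^v)\chi(A)=0,\qquad
A=A_Y+v_w+g(e^v-1),\qquad v(T,\cdot)=0.
\]
Let $I=[\inf A_Y,\sup A_Y]$. Since $\log Y$ is Lipschitz, Lemma~\ref{lem:tails} gives a constant $C_0$ such that $|\log\E[Y(W_T)]-\log Y(w)|\le C_0$ for every wealth process started at $(t,w)$ with exposure in $[0,\theta/\inf A_Y]$.

Modify the nonlinearities smoothly outside a neighborhood of $\{A\in I,\ |v|\le C_0\}$. In the principal term, make $\chi$ affine at infinity with $-\chi'$ between positive constants. Make $e^v$ and the last term bounded with bounded derivatives. The result is a uniformly parabolic quasilinear equation in divergence form. It has a bounded classical solution by \cite[Theorem~V.8.1]{lsu}, and Schauder estimates bound all derivatives of the solution.

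On any interval $[t,T]$ on which $(A,v)$ stays in the neighborhood, \eqref{eq:p} and \eqref{eq:A} hold. The maximum principle for \eqref{eq:A} then gives $A\in I$. It\^o's formula gives $p=\E[Y(W_T)\mid W_t=\cdot\,]$, and hence $|v|\le C_0$. As $A$ and $v$ are Lipschitz in $t$ uniformly in $w$, they never leave the neighborhood.

Finally, $p(t,W_t)$ is a square-integrable martingale with differential $p_w(a\,dB+\beta\,dB^\perp)$. Therefore
\[
\E[Y(W_T)G_h]=\E\int_0^T(\theta p+ap_w)h\,dt,
\]
and $\theta p+ap_w=\gamma a$ by \eqref{eq:defs}. This is \eqref{eq:foc}. It is the first-order condition of a concave problem and so implies optimality.
\end{proof}

We denote the functions associated with $Y=U'$ by $p^0$, $A^0$, and $a^0(t,w)$. The unconstrained optimum is $a^0_t=a^0(t,W^0_t)$, and $0<a^0\le\theta/\underline A<M$. For CARA and (LQ) investors, $a^0$ is the constant Merton exposure $\theta/A_U$.

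\begin{proposition}[Sign patterns]\label{prop:signs}
Let $A$ be as in Proposition~\ref{prop:pde}. Let $u$ be either $A-A^0$ or $A$ minus a constant. Suppose that $u(t,\cdot)$ takes nonzero values of alternating sign at $w_1<\dots<w_n$, where $n\ge1$. Then $u(T,\cdot)$ takes the same signs at some $w_1'<\dots<w_n'$. In particular, $A_Y\ge A_U$ implies $a\le a^0$.
\end{proposition}

\begin{proof}
In each case $u$ is bounded and solves a linear equation
\begin{equation}\label{eq:linear}
u_t+\tfrac12c_2u_{ww}+c_1u_w+c_0u=0,\qquad c_2\ge\beta^2,
\end{equation}
whose coefficients are bounded with bounded derivatives. For $A$ minus a constant this is \eqref{eq:A}, which also covers $A-A^0$ in case (LQ). In case (EU), subtracting the two versions of \eqref{eq:A} gives
\[
u_t+\tfrac12\big((\beta^2+aa^0)u\big)_{ww}-\tfrac12\beta^2\big((A+A^0)u\big)_w=0.
\]

Let $X$ be the diffusion with drift $c_1$ and variance rate $c_2$, started at $(t,w_i)$. The process $\exp(\int_t^sc_0(r,X_r)\,dr)\,u(s,X_s)$ is a bounded martingale with nonzero initial value. By optional stopping, it has no zero on $[t,T]$ with positive probability. Hence there is a continuous path from $(t,w_i)$ to time $T$ along which $u$ keeps its sign. Consecutive paths carry opposite signs and cannot meet, so their order is preserved.
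\end{proof}

\subsection{An Isoperimetric Inequality}

Let $\Phi$ be the standard normal distribution function. For $K\ge0$ put $t_K=\int_0^te^{2Ks}\,ds$.

\begin{theorem}[Gaussian isoperimetry for optimal wealth]\label{thm:iso}
Let $Y$ be regular, and let $F_t$ be the distribution function of the wealth $W_t$ in Proposition~\ref{prop:pde}. Let $K$ be an upper bound for $\gamma^2a^2\Sigma^2/(6\beta^2p^2)$. Then for $0<t\le T$ and $w<w'$,
\begin{equation}\label{eq:iso}
\Phi^{-1}(F_t(w'))-\Phi^{-1}(F_t(w))\ge\frac1{\sqrt{t_K}}\int_w^{w'}\frac{dy}{\sqrt{a(t,y)^2+\beta^2}}.
\end{equation}
If $\gamma=0$, one may take $K=0$ and $t_K=t$. Equality then holds for CARA utility.
\end{theorem}

\begin{proof}
Put $\Lambda(t,w)=\int_0^wdy/\Sigma(t,y)$ and $Z_t=\Lambda(t,W_t)$. By It\^o's formula,
\[
dZ_t=\nu(t,Z_t)\,dt+d\widetilde B_t,\qquad
\nu(t,\Lambda(t,w))=\Lambda_t+\frac{\theta a}\Sigma-\frac12\Sigma_w,
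\]
where $\widetilde B=\int(a\,dB+\beta\,dB^\perp)/\Sigma$ is a Brownian motion. Applying $\partial_z=\Sigma\,\partial_w$ and using $\Sigma^2=a^2+\beta^2$ gives
\begin{equation}\label{eq:nuz}
\nu_z=-\frac{aa_t}{\Sigma^2}+\frac{\theta\beta^2a_w}{\Sigma^2}-\frac12aa_{ww}-\frac{\beta^2a_w^2}{2\Sigma^2}.
\end{equation}
So far we have not used optimality. Substituting $A=\theta/a$ in \eqref{eq:A} yields
\[
-a_t=\frac12\Sigma^2a_{ww}-\frac{\beta^2a_w(a_w+\theta)}a+\frac{\gamma\Sigma^2a_w}p.
\]
When this is inserted in \eqref{eq:nuz}, the terms containing $a_{ww}$ cancel, and so do those containing $\theta$. What remains is
\begin{equation}\label{eq:curv}
\nu_z=-\frac32\,\frac{\beta^2a_w^2}{\Sigma^2}+\frac{\gamma aa_w}p.
\end{equation}
Maximizing the right side over $a_w$ shows that $\nu_z\le K$.

The drift $\nu$ is Lipschitz in $z$. Hence $Z_t$ has full support and is a continuous function $Z_t(\omega)$ of the path $\omega$ of $\widetilde B$. Let $h$ be absolutely continuous with $h(0)=0$. The bound $\nu_z\le K$ and Gronwall's inequality give
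\[
|Z_t(\omega+h)-Z_t(\omega)|\le\int_0^te^{K(t-s)}|h'(s)|\,ds\le\sqrt{t_K}\,\|h'\|_{L^2}.
\]
Let $H$ be the set of such $h$ with $\|h'\|_{L^2}\le1$. Borell's inequality \cite{borell} states that if a Borel set $E$ has Wiener measure $\Phi(x)$, then $E+rH$ has inner measure at least $\Phi(x+r)$. For $E=\{Z_t\le z\}$, the enlarged set lies in $\{Z_t\le z+r\sqrt{t_K}\}$. Taking $z=\Lambda(t,w)$ and $z+r\sqrt{t_K}=\Lambda(t,w')$ proves \eqref{eq:iso}.

For CARA utility, $a$ is constant and $W_t$ is Gaussian with variance $\Sigma^2t$, which gives equality.
\end{proof}

\section{Spectral Limits That Never Raise Exposure}\label{sec:spectral}

We now return to the constrained problem. The constrained and unconstrained investors are compared at the same date and the same wealth.

\begin{definition}
The measure $\rho_\psi$ \emph{de-risks} an investor if, for every strictly feasible $c$,
\[
|a^\star_t|\le a^0(t,W^\star_t)\qquad dt\otimes d\P\text{-a.e.}
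\]
The spectrum $\psi$ is \emph{$\kappa$-steep} if $z\mapsto e^{\kappa z}\psi(\Phi(z))$ is nonincreasing on $\R$.
\end{definition}

\begin{theorem}[Characterization]\label{thm:main}
Let $\bar A>0$ and $\kappa=\sqrt{T(\theta^2+\beta^2\bar A^2)}$. The following are equivalent.
\begin{enumerate}
\item $\psi$ is $\kappa$-steep.
\item $\rho_\psi$ de-risks every \textup{(EU)} investor with $A_U\le\bar A$.
\item $\rho_\psi$ de-risks the CARA investor with risk aversion $\bar A$.
\end{enumerate}
For $\rho_\psi$ to de-risk the \textup{(LQ)} investor with $\gamma=\bar A$, it is necessary that $\psi$ be $\kappa$-steep and sufficient that it be $\kappa'$-steep, where
\begin{equation}\label{eq:kprime}
\kappa'=\sqrt{T_K(\theta^2+\beta^2\gamma^2)},\qquad K=\frac{\theta^2(\theta^2+\beta^2\gamma^2)}{6\beta^2\gamma^2}.
\end{equation}
\end{theorem}

Clearly (ii) implies (iii). The other assertions follow from Propositions~\ref{prop:suff} and~\ref{prop:nec}.

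\subsection{Sufficiency}

By \eqref{eq:subgrad}, the constrained investor should behave like an unconstrained one with marginal utility $U'+\lambda\psi\circ F$. The difficulty is that $F$ is the unknown distribution function of her own terminal wealth. Theorem~\ref{thm:iso} resolves this circularity. Lower exposure keeps $F$ steep, and a steep $F$ makes the added term at least as risk averse as $U$.

\begin{proposition}\label{prop:suff}
Suppose that \textup{(EU)} holds with $A_U\le\bar A$ and $\psi$ is $\kappa$-steep, or that \textup{(LQ)} holds with $\gamma=\bar A$ and $\psi$ is $\kappa'$-steep. Then $0\le a^\lambda_t\le a^0(t,W^\lambda_t)$ a.e.\ for every $\lambda\ge0$.
\end{proposition}

\begin{proof}
We may assume $\lambda>0$. Let $K=0$ in case (EU), and let $K$ be as in \eqref{eq:kprime} in case (LQ). In both cases $\psi$ is $\hat\kappa$-steep with $\hat\kappa^2=T_K(\theta^2+\beta^2\bar A^2)$. Put $\Gamma(w)=\exp(-\int_0^wA_U)$.

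\emph{Step 1: an invariant class.} Let $Y\ge U'$ be regular with $A_Y\ge A_U$, and let $F$ be the distribution function of the corresponding terminal wealth. We claim that $(\psi\circ F)/\Gamma$ is nonincreasing.

Theorem~\ref{thm:iso} applies with our $K$. Indeed, in case (LQ) we have $p\ge1$ and $a\le\theta/\gamma$. At maturity,
\[
A_U^2\Sigma^2=\theta^2A_U^2/A_Y^2+\beta^2A_U^2\le\hat\kappa^2/T_K.
\]
With $z=\Phi^{-1}\circ F$, inequality \eqref{eq:iso} therefore gives $\hat\kappa(z(w')-z(w))\ge\int_w^{w'}A_U$ for $w<w'$. Thus $e^{\hat\kappa z}\Gamma$ is nondecreasing. The claim follows from
\[
\frac{\psi\circ F}\Gamma=\frac{e^{\hat\kappa z}\psi(\Phi(z))}{e^{\hat\kappa z}\Gamma}.
\]

\emph{Step 2: a fixed point.} Fix $n\ge1$. Let $\mathcal M_n$ be the set of nonincreasing functions $m:\R\to[0,n]$. By Helly's theorem it is a compact convex subset of $L^1(e^{-|w|}dw)$. Choose a smooth probability density $j$ with support in $(0,1)$ and define
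\[
m^\sharp(w)=\int_0^1m(w+y/n)j(y)\,dy,\qquad Y_m=U'+\lambda\Gamma\,(m^\sharp+1/n).
\]
Each derivative of $Y_m$ is bounded by a multiple of $Y_m$, and
\[
A_{Y_m}=A_U-\lambda\Gamma\,(m^\sharp)'/Y_m\ge A_U.
\]
Hence $Y_m$ is regular. Its feedback is at most $a^0$ by Proposition~\ref{prop:signs}, so it is admissible. Let $F_m$ be the distribution function of its terminal wealth. By Step~1,
\[
\mathcal Tm=\min\{n,(\psi\circ F_m)/\Gamma\}
\]
belongs to $\mathcal M_n$.

The map $\mathcal T$ is continuous. If $m_i\to m$, the primitives $\int_0^wY_{m_i}$ converge locally uniformly and obey a common exponential bound. The corresponding objectives then converge uniformly on $\A$. Their maximizers form a maximizing sequence for the limiting objective, so $F_{m_i}\to F_m$ by Proposition~\ref{prop:dual}(i). By \eqref{eq:iso}, $F_m$ is strictly increasing. Thus $\psi\circ F_{m_i}\to\psi\circ F_m$ outside a countable set, and $\mathcal Tm_i\to\mathcal Tm$. Schauder's fixed-point theorem gives $m_n=\mathcal Tm_n$.

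\emph{Step 3: passage to the limit.} Let $\hat a^n$ and $\hat W^n$ be the strategy and wealth associated with $Y_{m_n}$. Write $X_n=\hat W^n_T$, and let $F_n$ be its distribution function. Since $m_n(w+1/n)\le m_n^\sharp(w)\le m_n(w)$ and $\Gamma$ is decreasing, Lemma~\ref{lem:tails} gives
\[
\min\big\{n\Gamma(w),\ \psi(F_n(w)+Cn^{-\delta})\big\}\le\Gamma(w)m_n^\sharp(w)\le\psi(F_n(w)).
\]
The variable $F_n(X_n)$ is uniform, $\psi$ is square integrable, and the $X_n$ have uniformly Gaussian tails. It follows that
\[
e_n:=\zeta_{X_n}-\Gamma(X_n)\big(m_n^\sharp(X_n)+1/n\big)\longrightarrow0\quad\text{in }L^2.
\]
For any $a\in\A$, put $h=a-\hat a^n$. Concavity, \eqref{eq:subgrad}, and \eqref{eq:foc} give
\[
\mathcal L_\lambda(a)-\mathcal L_\lambda(\hat a^n)
\le\E\big[(U'(X_n)+\lambda\zeta_{X_n})G_h\big]-\gamma\,\E\int_0^T\hat a^n_th_t\,dt
=\lambda\,\E[e_nG_h].
\]
The right side tends to zero uniformly in $a$. So $\hat a^n$ is a maximizing sequence, and $\hat a^n\to a^\lambda$ and $\hat W^n\to W^\lambda$ in $L^2(dt\otimes d\P)$. The inequalities $0<\hat a^n_t\le a^0(t,\hat W^n_t)$ pass to the limit.
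\end{proof}

\subsection{Necessity}

If the criterion fails, exposure rises under every limit that is only slightly binding.

\begin{proposition}\label{prop:nec}
Consider the CARA investor or the \textup{(LQ)} investor with $A_U\equiv\bar A$, and put $c_0=\rho_\psi(W_T^0)$. Suppose that $\psi$ is not $\kappa$-steep. Then there is $c_1<c_0$ such that every $c\in(c_1,c_0)$ is strictly feasible and gives $|a^\star|>a^0$ on a set of positive $dt\otimes d\P$-measure.
\end{proposition}

\begin{proof}
Here $a^0=\theta/\bar A$, and $W_T^0$ is Gaussian with standard deviation $\kappa/\bar A$. Suppose that $|a^\lambda|\le a^0$ a.e.\ along a sequence $\lambda\downarrow0$. We show that $\psi$ is then $\kappa$-steep.

Write $\zeta_\lambda=\zeta_{W_T^\lambda}$. The $a^\lambda$ form a maximizing sequence for $J$, so $\zeta_\lambda\to\zeta_0$ in $L^2$ by \eqref{eq:zeta}. Since $a^0<M$, we may perturb $a^\lambda$ in any bounded direction $h$. By \eqref{eq:subgrad} and \eqref{eq:zeta}, the derivative of $\rho_\psi$ in that direction is $-\E[\zeta_\lambda G_h]$. Hence
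\begin{equation}\label{eq:foc2}
\E\big[(U'(W_T^\lambda)+\lambda\zeta_\lambda)G_h\big]=\gamma\,\E\int_0^Ta_t^\lambda h_t\,dt.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\E[\zeta_0G_h]\le0\qquad\text{for all bounded }h\ge0.
\end{equation}
In case (LQ), \eqref{eq:foc2} reads $\lambda\E[\zeta_\lambda G_h]=\gamma\E\int_0^T(a^\lambda_t-a^0)h_t\,dt$, and the claim follows.

In the CARA case, put $y=\E[U'(W_T^0)]$ and $d\Q=U'(W_T^0)\,d\P/y$. Then $B_t+\theta t$ is a $\Q$-Brownian motion. With $D=G_{a^\lambda-a^0}$, equation \eqref{eq:foc2} becomes
\begin{equation}\label{eq:foc3}
y\,\E_\Q\big[(1-e^{-\bar AD})G_h\big]=\lambda\,\E[\zeta_\lambda G_h].
\end{equation}
The variables $D$, $G_h$, and $W_T^0$ have Gaussian tails under both measures, uniformly in $\lambda$. Consider the event on which all three are at most $|\log\lambda|^{2/3}$ in absolute value. On it, $e^{\bar A|D|}$, $|G_h|$, and $d\P/d\Q$ are at most $\lambda^{-o(1)}$. Its complement contributes $O(\lambda^4)$ to each expectation below.

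First take $h=a^\lambda-a^0$. Using $(1-e^{-\bar AD})D\ge\bar Ae^{-\bar A|D|}D^2$ and the Cauchy--Schwarz inequality, we obtain
\[
\E_\Q D^2\le\lambda^{1-o(1)}\big(\E_\Q D^2+\lambda^4\big)^{1/2}+O(\lambda^4).
\]
Thus $\E_\Q D^2\le\lambda^{2-o(1)}$. Now fix a bounded $h\ge0$. Expanding the exponential in \eqref{eq:foc3} and applying It\^o's isometry gives
\[
\lambda\,\E[\zeta_\lambda G_h]=y\bar A\,\E_\Q\int_0^T(a_t^\lambda-a^0)h_t\,dt+O(\lambda^{2-o(1)})\le o(\lambda).
\]
This proves \eqref{eq:claim}.

Let $F$ be the distribution function of $W_T^0$, and let $v(t,w)=\E[\psi(F(W_T^0))\mid W_t^0=w]$. This Gaussian convolution is smooth for $0<t<T$, and
\[
\E[\zeta_0G_h]=\E\int_0^Th_t\,(\theta v+a^0v_w)(t,W_t^0)\,dt.
\]
By \eqref{eq:claim}, $\bar Av+v_w\le0$, so $e^{\bar Aw}v(t,w)$ is nonincreasing in $w$. As $t\uparrow T$, $v(t,\cdot)$ converges to $\psi\circ F$ at every continuity point. By right-continuity, $e^{\bar Aw}\psi(F(w))$ is nonincreasing. Substituting $w=\E W_T^0+\kappa z/\bar A$ shows that $\psi$ is $\kappa$-steep.

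This contradicts the hypothesis. So there is $\lambda_1>0$ such that $|a^\lambda|>a^0$ on a set of positive measure for every $\lambda\in(0,\lambda_1]$. Put $c_1=\rho_\psi(W_T^{\lambda_1})$. Since $J(a^{\lambda_1})<J(a^0)$ and $\mathcal L_{\lambda_1}(a^{\lambda_1})\ge\mathcal L_{\lambda_1}(a^0)$, we have $c_1<c_0$. Every $c\in(c_1,c_0)$ is strictly feasible, and its multiplier lies in $(0,\lambda_1)$ by Proposition~\ref{prop:dual}(ii).
\end{proof}

\subsection{Consequences for the Design of Limits}

\begin{corollary}\label{cor:design}
\leavevmode
\begin{enumerate}
\item A bounded spectrum de-risks no CARA investor and no \textup{(LQ)} investor. This includes CVaR and every finite mixture of CVaRs.
\item No spectrum de-risks all CARA investors.
\item Let $\alpha\in(0,1)$, let $\kappa$ be as in Theorem~\ref{thm:main}, and let $\psi_{\alpha,\kappa}$ be the spectrum proportional to
\[
e^{-\kappa\Phi^{-1}(u)}\mathbf 1_{\{u<1-\alpha\}}.
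\]
Among spectral measures that dominate $X\mapsto\operatorname{CVaR}_\alpha(-X)$ and de-risk every \textup{(EU)} investor with $A_U\le\bar A$, the measure $\rho_{\psi_{\alpha,\kappa}}$ is pointwise the smallest.
\end{enumerate}
\end{corollary}

\begin{proof}
Steepness means that $\psi(\Phi(z))\ge e^{\kappa(z'-z)}\psi(\Phi(z'))$ for $z<z'$. Choose $z'$ with $\psi(\Phi(z'))>0$. Letting $z\to-\infty$ proves (i). Since $\beta>0$, we have $\kappa\to\infty$ as $\bar A\to\infty$, which proves (ii).

For (iii), suppose that the difference $\psi_1-\psi_2$ of two spectra is nonnegative to the left of some $u_0\in(0,1)$ and nonpositive to the right. Integrating it against $F_X^{-1}(u_0)-F_X^{-1}(u)$ gives $\rho_{\psi_1}\ge\rho_{\psi_2}$. This shows that the $\kappa$-steep spectrum $\psi_{\alpha,\kappa}$ gives a measure dominating CVaR.

Let $\rho_\psi$ be another candidate. Testing domination on $X=-\mathbf 1_E$ with $\P(E)=1-\alpha$ shows that $\psi$ vanishes on $[1-\alpha,1)$. By Theorem~\ref{thm:main}, $\psi/\psi_{\alpha,\kappa}$ is nonincreasing on $(0,1-\alpha)$. The same comparison then gives $\rho_\psi\ge\rho_{\psi_{\alpha,\kappa}}$.
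\end{proof}

The tilt in (iii) resembles the state-price weighting of \cite{bs}. It depends only on the rank of the outcome, and its strength reflects nontraded risk as well as the Sharpe ratio.

\section{The Optimal Strategy under a CVaR Limit}\label{sec:cvar}

Corollary~\ref{cor:design} shows that some CVaR limits raise exposure somewhere. We now show that, with a slack position bound, every binding and strictly feasible CVaR limit does so for every investor in our class. We also locate the states in which it happens.

\begin{theorem}[Shape of the CVaR policy]\label{thm:cvar}
Let $\rho_\psi(X)=\operatorname{CVaR}_\alpha(-X)$. Suppose that $\rho_\psi(W_T^{\bar a})<c<\rho_\psi(W_T^0)$ for some bounded strategy $\bar a$, and let $M$ be sufficiently large. Let $\lambda>0$ be a multiplier from Proposition~\ref{prop:dual}, put $k=\lambda/(1-\alpha)$, and let $q$ be a $(1-\alpha)$-quantile of $W_T^\star$.
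\begin{enumerate}
\item The optimal strategy is a feedback $a^\star(t,W_t^\star)$, where $a^\star$ is positive, bounded, and smooth on $[0,T)\times\R$.
\item For each $t<T$ there is a finite $b(t)$ such that
\[
a^\star(t,w)>a^0(t,w)\ \text{ for }w<b(t),\qquad a^\star(t,w)<a^0(t,w)\ \text{ for }w>b(t).
\]
Moreover, $b(t)\to q$ as $t\uparrow T$. Up to a null set, the event that $a^\star_t>a^0(t,W^\star_t)$ for all $t$ close enough to $T$ is therefore the tail event $\{W_T^\star<q\}$, of probability $1-\alpha$.
\item In case \textup{(LQ)}, $a^\star(t,\cdot)$ decreases strictly from $(1+k)\theta/\gamma$ at $-\infty$ to a unique minimum, located to the right of $b(t)$. It then increases strictly to $\theta/\gamma$ at $+\infty$.
\item In case \textup{(LQ)},
\[
\lim_{x\to\infty}\frac{\log\P(W_T^\star\le-x)}{x^2}=-\frac1{2T\big(\beta^2+(1+k)^2\theta^2/\gamma^2\big)}.
\]
In particular, $\P(W_T^\star\le-x)/\P(W_T^0\le-x)\to\infty$.
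\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to a kinked utility.} By \cite{ru},
\[
-\operatorname{CVaR}_\alpha(-X)=\max_y\big\{y-\E(y-X)^+/(1-\alpha)\big\},
\]
and the maximum is attained at the $(1-\alpha)$-quantiles of $X$. Hence $a^\star$ maximizes
\begin{equation}\label{eq:kink}
J(a)-k\,\E(q-W_T^a)^+,
\end{equation}
and it is the only maximizer by Proposition~\ref{prop:dual}(i). The marginal utility in \eqref{eq:kink} is $Y_\star=U'+k\mathbf 1_{\{w<q\}}$.

We claim that $M_0=(\theta/\underline A)(1+k/U'(q))$ is bounded independently of $M$. Proposition~\ref{prop:dual}(ii) bounds $k$, which suffices in case (LQ). In case (EU) we also need an upper bound on $q$. There $U$ is bounded above and tends to $-\infty$ exponentially at $-\infty$. So $J(a^\star)\ge J(\bar a)$ bounds $(W_T^\star)^-$ in $L^2$. With $\xi=e^{-\theta B_T-\theta^2T/2}$ we have $\E[\xi W_T^\star]=w_0$, and hence $\E[\xi(W_T^\star)^+]$ is bounded. This expectation is at least $q\inf\{\E[\xi\mathbf 1_E]:\P(E)=\alpha\}$, and the infimum is positive. The claim follows, and we may assume $M\ge M_0$.

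\emph{Step 2: regular approximation.} Put $\eta_n(w)=1/(1+e^{n(w-q)})$ and $Y_n=U'+k\eta_n$, where $n\ge2\sup A_U$. Then
\begin{equation}\label{eq:An}
A_{Y_n}=\frac{U'A_U+k\eta_n\cdot n(1-\eta_n)}{U'+k\eta_n}.
\end{equation}
For $w\ge q$ this is an average of two numbers that are at least $\underline A$. For $w<q$ it is at least $\underline A\,U'(q)/(U'(q)+k)$. Thus $A_{Y_n}\ge\theta/M_0$, and $Y_n$ is regular. Let $p_n,A_n,a_n,\Sigma_n$ be given by Proposition~\ref{prop:pde}, so that $0<a_n\le M_0$. The equations are autonomous, so we may solve them on $[-1,T]$ and treat $t=0$ as an interior time.

Since $U'\le Y_n\le U'+k$, Lemma~\ref{lem:tails} gives $C^{-1}e^{-C|w|}\le p_n\le Ce^{C|w|}$ uniformly in $n$. The function $v_n=-\partial_wp_n$ is at least $-\gamma$, so it is locally bounded in $L^1$. It solves
\[
\partial_tv_n+\partial_w\big(\tfrac12\Sigma_n^2\,\partial_wv_n+\theta a_nv_n\big)=0,
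\]
and the coefficients are bounded and elliptic uniformly in $n$. The De Giorgi--Nash--Moser estimates \cite[Chapter~VI]{lieberman} give uniform local sup and H\"older bounds for $v_n$ on $\{t<T\}$. Then $p_n$ is locally Lipschitz in $w$ and the flux in \eqref{eq:div} is locally bounded, so $p_n$ is locally H\"older in $t$. By \eqref{eq:defs}, the $a_n$ are locally H\"older uniformly in $n$. Interior Schauder estimates for \eqref{eq:p} now bound all derivatives locally.

A subsequence therefore converges locally smoothly to a solution $p$ of \eqref{eq:defs}--\eqref{eq:A} on $\{t<T\}$, with $0<a\le M_0$. The representation of $p_n$ and Lemma~\ref{lem:tails} show that $p(t,w)\to Y_\star(y)$ as $(t,w)\to(T,y)$ with $y\ne q$.

The feedback $a$ is bounded and locally Lipschitz, so it generates a wealth process $W$ on $[0,T]$. By Lemma~\ref{lem:tails}, $\P(W_T=q)=0$. Hence $p(t,W_t)$ is a square-integrable martingale with terminal value $Y_\star(W_T)$, and \eqref{eq:foc} holds with $Y_\star$ as before. Thus the feedback maximizes \eqref{eq:kink} and equals $a^\star$. This proves (i).

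\emph{Step 3: at most one sign change.} By \eqref{eq:An}, $A_{Y_n}-A_U$ has the sign of $n(1-\eta_n)-A_U$. At any zero of the latter function we have $\eta_n\ge1/2$, and its derivative there is $n\eta_nA_U-A_U'$. This is positive for large $n$. So $A_{Y_n}-A_U$ never passes from positive to negative values. Proposition~\ref{prop:signs} and passage to the limit show that $u=A-A^0$ satisfies
\begin{equation}\label{eq:pattern}
\text{there are no $t<T$ and $w<w'$ with }u(t,w)>0>u(t,w').
\end{equation}

\emph{Step 4: both signs occur.} Define $D=e^{\gamma w}(p-1)$ in case (LQ) and $D=p/p^0-1$ in case (EU). Then $D_w=-e^{\gamma w}pu$ and $D_w=-(p/p^0)u$, respectively. It suffices to show that $D(t,\cdot)$ is positive and vanishes at $\pm\infty$.

In case (LQ), $p-1=k\,\P(W_T<q\mid W_t=w)$. This is bounded, has Gaussian decay at $+\infty$, and is positive by the strong maximum principle.

In case (EU), put $R=p_n/p^0$. Then $a_n-a^0=a_na^0R_w/(\theta R)$. Using this identity and \eqref{eq:p} for $p_n$ and $p^0$ gives
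\[
R_t+\tfrac12\Sigma_n^2R_{ww}
+\Big[\theta a_n-\Sigma_n^2A^0+\frac{a_na^0}{\theta p^0}\Big(\theta p_w^0+\frac{a_n+a^0}2\,p_{ww}^0\Big)\Big]R_w=0.
\]
The bracket is bounded uniformly in $n$. At maturity, $R-1=k\eta_n/U'$ lies between $0$ and $Ce^{-\underline A|w-q|}$. The Feynman--Kac formula and Lemma~\ref{lem:tails} show that $D\ge0$ and $D(t,\pm\infty)=0$. The limit $D$ solves an equation of the same form and has positive terminal values on $(-\infty,q)$. The strong maximum principle gives $D>0$.

\emph{Step 5: the boundary.} The function $u$ solves an equation of the form \eqref{eq:linear} with locally bounded coefficients. Suppose that $u(t,w_1)<0$. By continuity and \eqref{eq:pattern}, $u\le0$ on $[t,t+\varepsilon]\times(-\infty,w_1]$ for some $\varepsilon>0$. The strong maximum principle then gives $u(t,\cdot)<0$ on $(-\infty,w_1]$. In the same way, $u(t,\cdot)$ is positive to the right of any point where it is positive. By Step~4, its zero set is a nonempty compact interval.

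A smooth solution of a parabolic equation with analytic nonlinearity is real analytic in the space variable \cite{friedman}. This applies to \eqref{eq:div}, so $A(t,\cdot)$ and $A^0(t,\cdot)$ are analytic. The interval is therefore a single point $b(t)$.

The function $D(t,\cdot)$ increases to the left of $b(t)$ and decreases to the right. As $t\uparrow T$, it converges off $q$ to a function that is positive and strictly increasing on $(-\infty,q)$ and zero on $(q,\infty)$. Given $\varepsilon>0$, the value $D(t,q-\varepsilon)$ eventually exceeds both $D(t,q-2\varepsilon)$ and $D(t,q+\varepsilon)$. Hence $q-2\varepsilon<b(t)<q+\varepsilon$. Since $W^\star$ is continuous and $W_T^\star$ has no atoms, this proves (ii).

\emph{Step 6: the valley.} In case (LQ), \eqref{eq:An} is a concave function of $\eta_n$ divided by a positive affine one. As $\eta_n$ is monotone, $A_{Y_n}$ is quasiconcave in $w$. Equivalently, subtracting a constant from it never produces the sign pattern $(+,-,+)$. By Proposition~\ref{prop:signs}, $A_n(t,\cdot)$ is quasiconcave, and so is $A(t,\cdot)$.

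It follows that $A(t,\cdot)$ has limits at $\pm\infty$, possibly infinite. Since $p\to1+k$ at $-\infty$ and $p\to1$ at $+\infty$, the derivative $p_w=\gamma-Ap$ also has limits, and they must be zero. Thus $A\to\gamma/(1+k)$ at $-\infty$ and $A\to\gamma$ at $+\infty$. By (ii), $A>\gamma$ exactly on $(b(t),\infty)$, so $A$ attains its maximum there. Analyticity excludes intervals of constancy. This proves (iii).

\emph{Step 7: the lower tail.} Put $\Sigma_\infty^2=\beta^2+(1+k)^2\theta^2/\gamma^2$. By (iii), $\Sigma\le\Sigma_\infty$, and the drift of $W^\star$ is bounded. The exponential martingale inequality gives the upper bound in (iv).

For the lower bound, use Girsanov's theorem on the Brownian motion $\int(a\,dB+\beta\,dB^\perp)/\Sigma$ to define a measure $\P_x$ under which $W^\star$ has constant drift $-(x+\sqrt x)/T$. The martingale part has bounded variance. Hence $E_x=\{W_T^\star\le-x\}$ satisfies $\P_x(E_x)\to1$, and $W_t^\star\to-\infty$ in $\P_x$-probability for each $t\in(0,T)$. By (iii) and bounded convergence, the relative entropy of $\P_x$ with respect to $\P$ is
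\[
H_x=\frac12\,\E_{\P_x}\int_0^T\frac{\big((x+\sqrt x)/T+\theta a_t^\star\big)^2}{\Sigma(t,W_t^\star)^2}\,dt
=\frac{(1+o(1))\,x^2}{2T\Sigma_\infty^2}.
\]
The entropy inequality $-\P_x(E_x)\log\P(E_x)\le H_x+\log2$ gives the lower bound. The last assertion follows because $W_T^0$ is Gaussian with the smaller variance $T(\beta^2+\theta^2/\gamma^2)$.
\end{proof}

\section{Numerical Illustration}\label{sec:numbers}

We evaluate the formulas above in the incomplete-market calibration of \cite{hps}: $T=1$, $\mu=0.08$, $\sigma=0.2$, $\beta=0.02$, $\gamma=5$, and $\alpha=0.95$. No simulation is involved.

The Merton position is $0.40$ dollars. For the binding limit, \cite{hps} reports the multiplier $0.14$, which corresponds to $k=2.8$. With this multiplier and a slack position bound, Theorem~\ref{thm:cvar} gives a position that approaches $1.52$ dollars after large losses. The volatility governing the far lower tail rises from about $0.08$ to about $0.30$.

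For $\bar A=5$, the constants in Theorem~\ref{thm:main} are $\kappa\approx0.41$ and $\kappa'\approx0.53$. For a standard normal $X$,
\[
\rho_{\psi_{\alpha,\kappa}}(X)=\kappa+\frac{\Phi'(z)}{\Phi(z)},\qquad z=\Phi^{-1}(1-\alpha)+\kappa.
\]
This is about $2.13$ at $\kappa$ and $2.15$ at $\kappa'$, against $2.06$ for CVaR. On centered Gaussian positions, the tilt $\kappa'$ raises the measured risk by about four percent. It rules out any increase in exposure for the (LQ) investor and for every (EU) investor with risk aversion at most $5$.

\section{Conclusion}\label{sec:conclusion}

In the Black--Scholes market with an independent Brownian endowment, one inequality on the spectrum decides whether a spectral limit can raise the exposure of a regular expected-utility investor with risk aversion below a given bound. CVaR violates this inequality. With slack position bounds, a binding and strictly feasible CVaR limit lowers exposure above a single wealth boundary and raises it below. An explicit tilt of the CVaR weights removes the increase. The characterization rests on the identity \eqref{eq:curv}, which controls the quantiles of optimal wealth without replication.

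The sharp steepness constant for the linear--quadratic objective remains open; we have shown that it lies between $\kappa$ and $\kappa'$. Our proofs also use that wealth is the only state variable. They do not cover stochastic investment opportunities, price impact, or utilities defined only for positive wealth.

\end{document}
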